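# The Best Possible Local Shatter Bound for Moderate Deviations Is Poissonian

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under the weak (permutational) axiom, the probability of overfitting is at most $\Delta\Gamma$, where $\Delta$ is the local shatter coefficient and $\Gamma$ is the largest hypergeometric tail. We determine how far this bound can be improved for binary losses and moderate deviations, that is, when $\varepsilon\to0$ and $\varepsilon^2lk/(l+k)\to\infty$. Here $\varepsilon$ is the accuracy, and $l$ and $k$ are the training and test lengths. In this range, the largest probability of overfitting among algorithms with local shatter coefficient at most $\Delta$ is $1-e^{-\Delta\Gamma}+o(1)$, uniformly in $\Delta$, and empirical risk minimization attains it. Thus, to overfit with a fixed probability $\eta<1$, an algorithm needs at least $(1-o(1))\,\Gamma^{-1}\ln\frac1{1-\eta}$ distinguishable functions. Nothing is assumed about their correlations. In the same range, we solve the problem for algorithms that return several distinguishable rules, and for local shatter profiles with error rates bounded away from 0 and 1.

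---

A bound of Vapnik–Chervonenkis type [1] contains a step in which the probability of a union is replaced by a sum of probabilities. Vorontsov [2] isolated this step. He fixed a finite sample, kept only the functions that the learning algorithm actually produces on it, and computed the tail of each function exactly. The resulting bound $Q_\varepsilon\le\Delta\Gamma$ was still overestimated by two to four orders of magnitude in his experiments.

How much of this loss could a better argument remove, given the same information? If the functions could be arranged to overfit on nearly disjoint sets of partitions, the answer would be none. Such an arrangement is conceivable: the events are one-sided, and the functions may be negatively correlated.

We show that for moderate deviations it does not exist. No arrangement overfits noticeably more often than a random one. Let $Q^*(D)$ be the largest probability of overfitting among algorithms with binary loss and local shatter coefficient at most $D$. We prove that, for absolute constants $C,c>0$,

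$$1-e^{-D\Gamma}\;\le\;Q^*(D)\;\le\;1-e^{-D\Gamma}+C\Big(\varepsilon+\frac{l+k}{lk\,\varepsilon^2}\Big)^{c}.$$

The left inequality comes from a standard random construction. The right inequality is the main contribution. It is equivalent to a lower bound on the local shatter coefficient of every algorithm that overfits.

Section 1 poses the problem and reviews related results. Section 2 gives the example. Section 3 estimates the tails of one function and of a pair of functions. Section 4 compares the number of overfitted functions with a Poisson variable. Section 5 applies the comparison to learning algorithms and rules, and Section 6 discusses its limits.

## 1. LOCAL SHATTER BOUNDS AND THE EXTREMAL PROBLEM

Fix a full sample $X^L$ with $L=l+k$, and an accuracy $\varepsilon\in(0,1)$. A partition is given by the set $S\subset\{1,\dots,L\}$ of its $l$ training indices. The weak axiom of [2] makes all partitions equally likely. The symbols $\mathrm P$ and $\mathrm E$ refer to this choice and to any auxiliary randomness.

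The loss is binary, so we represent a function by its error vector $a\in\{0,1\}^L$. Functions are *distinguishable* if their vectors differ. Put

$$\nu_a=\frac1L\sum_{i=1}^La_i,\qquad s_a(S)=\sum_{i\in S}a_i,\qquad \varkappa=\frac{lk}{L},\qquad \omega=\varepsilon+\frac1{\varkappa\varepsilon^2}.$$

Note that $\varkappa\le\min(l,k)\le2\varkappa$. By *moderate deviations* we mean the range $\omega\to0$.

The test error rate of $a$ minus its training error rate is

$$\delta_a(S)=\frac{l\nu_a-s_a(S)}{\varkappa}.\tag{1.1}$$

The vector $a$ is *overfitted* on $S$ if $\delta_a(S)\ge\varepsilon$. The probability $H(a)$ of this event is a hypergeometric tail. It depends only on the number $m$ of errors of $a$, so we also write it as $H_m$. The vectors with $m$ errors form the $m$th *layer*. Put $\Gamma=\max_mH_m$.

**Definition 1.1.** An *algorithm of width $T$* assigns to each training sample at least $T$ functions, pairwise distinguishable on $X^L$. Its *probability of overfitting* $Q_\varepsilon$ is the expected fraction of overfitted functions among those returned. Its *local set* consists of all error vectors returned on at least one partition. The size $\Delta$ of this set is the *local shatter coefficient*. The numbers $D_m$ of its vectors in each layer form the *local shatter profile*.

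An ordinary learning algorithm returns one function and has width 1. For $T>1$, $Q_\varepsilon$ is the functional used for rule learning in [2, Section 6]. Theorems 4.2 and 4.3 of [2], and their versions for rules, give

$$Q_\varepsilon\le\sum_mD_mH_m\le\Delta\Gamma.\tag{1.2}$$

**Problem 1.1.** Find the largest value of $Q_\varepsilon$ compatible with a given upper bound on $\Delta$ or on the profile.

For a set $A$ of vectors, let $N_A(S)$ be the number of its members overfitted on $S$. Put

$$t(A)=\mathrm EN_A=\sum_{a\in A}H(a),\qquad \psi_T(x)=\min(x/T,1).$$

If $A$ is the local set of an algorithm of width $T$, then

$$Q_\varepsilon\le\mathrm E\psi_T(N_A)\le\psi_T(t(A)),\tag{1.3}$$

where the second step is Jensen's inequality.

The answer to Problem 1.1 is expressed through a Poisson variable $\Pi_t$ with mean $t$. Put

$$\Psi_T(t)=\mathrm E\psi_T(\Pi_t),\qquad\text{so that}\qquad\Psi_1(t)=1-e^{-t}.$$

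Since $\Psi_T'(t)=\mathrm P[\Pi_t<T]/T$, the function $\Psi_T$ is nondecreasing, concave and 1-Lipschitz. Also $\psi_T(\Pi_t)\ge\psi_T(t)\min(\Pi_t/t,1)$ and $\mathrm E|\Pi_t-t|\le\sqrt t$. Hence

$$\psi_T(t)\le\Psi_T(t)+t^{-1/2}.\tag{1.4}$$

**Known results.** Later combinatorial bounds use more information about the set of functions, such as the similarity of its members, and are exact for certain model sets [3, 4]. The hypergeometric bounds of [5] use only a shatter coefficient and retain the union bound. The use of independent classifiers to show that a union bound is nearly tight is standard; see Langford [6]. This construction leaves the gap between $1-e^{-t}$ and $\min(t,1)$.

For Gaussian variables, independence maximizes the probability of a union of upper tails if all correlations are nonnegative (Slepian [7]). It also does so for symmetric two-sided tails (Šidák [8]). The one-sided Gaussian question with arbitrary correlations is the classical simplex problem [9], which we do not use. Gaussian approximations of maxima, such as [10], require $\ln\Delta$ to be at most a fractional power of the sample length. Here $\ln\Delta$ may be of any order $o(\varkappa)$, and even a single tail need not be equivalent to a Gaussian one.

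Problem 1.1 is also a problem of partial covering. For $m=l=k$, the partitions on which a vector is overfitted form a ball in the Johnson graph. Erdős, Few and Rogers [11] showed that equal Euclidean balls of total density one leave a fixed fraction of a high-dimensional space uncovered. Hoehner and Kur [12] obtained the sharp covered fraction $1-1/e$ for antipodal systems of equal spherical caps in dimension $d$, when the number of caps tends to infinity and is $e^{o(\sqrt d)}$. The gap between $1-e^{-t}$ and $\min(t,1)$ also separates the random-coding and converse bounds for lossy compression of a symmetric binary source [13].

The comparison proved below is discrete and one-sided, and it covers all moderate deviations. It treats every $\psi_T$, not only the union.

## 2. AN EXAMPLE

We use Hoeffding's comparison theorem [14, Theorem 4]. It states that the expectation of a continuous convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement.

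**Theorem 2.1.** *Let $0\le D_m\le\binom Lm$ be integers with $\sum_mD_m\ge T$. There exist a learning problem and an algorithm of width $T$ whose local shatter profile does not exceed $(D_m)$ and for which*

$$Q_\varepsilon\ge\Psi_T\Big(\sum_mD_mH_m\Big).$$

*If only one $D_m$ is nonzero, the algorithm returns the $T$ functions of a fixed set with the fewest training errors. For $T=1$ this is empirical risk minimization.*

**Proof.** Take $L$ distinct objects and the zero target function. Every binary vector is then a function equal to its own error vector.

Given a set $A$, return the $T$ members with the smallest values of $s_a(S)-l\nu_a$, breaking ties in a fixed order. By (1.1), these members have the largest $\delta_a$. Hence $Q_\varepsilon=\mathrm E\psi_T(N_A)$.

Form $A$ by choosing a uniformly random $D_m$-element subset of each layer, independently, and fix $S$. By symmetry, the fraction of the $m$th layer overfitted on $S$ is $H_m$. Thus $N_A(S)$ is a sum of independent hypergeometric variables.

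Since $\psi_T$ is concave, replacing these variables by binomial ones does not increase the expectation of $\psi_T$. Next, every concave $f$ satisfies $f(j)\le f(0)+j(f(1)-f(0))$ for integers $j\ge0$. Therefore, replacing a Bernoulli summand by a Poisson summand with the same mean does not increase the expectation either.

So the average of $\psi_T(N_A(S))$ over $A$ is at least $\Psi_T(\sum_mD_mH_m)$. Average over $S$, and choose a set $A$ that attains at least the mean value. ∎

## 3. TAILS OF ONE AND TWO FUNCTIONS

Fix $\alpha\in(0,1/2)$, and call $a$ *regular* if $\alpha\le\nu_a\le1-\alpha$. In Sections 3 and 4, $C$ denotes positive constants that depend only on $\alpha$ and may change from line to line. Throughout this section, $\omega$ is below a threshold depending only on $\alpha$.

Put $u=\varkappa\varepsilon^2$, so that $\varepsilon\le\omega$ and $u\ge1/\omega$.

**Definition 3.1.** The *height* of $a$ on a partition $S$ is

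$$y_a(S)=\varepsilon\big(l\nu_a-s_a(S)\big)-u.$$

Thus $\delta_a=\varepsilon(1+y_a/u)$, and $a$ is overfitted exactly when $y_a\ge0$. One extra training error lowers the height by $\varepsilon$.

**Inequalities for sampling without replacement.** We need three known facts.

First, take $n$ draws without replacement from a population of numbers in $[0,1]$. Their mean deviates from the population mean by $x$ or more with probability at most $2e^{-2nx^2}$ [14]. We call this Hoeffding's inequality.

For the other two facts, let $z_1,\dots,z_L$ have zero sum. Put $\sigma^2=L^{-1}\sum_iz_i^2$ and $z_*=\max_i|z_i|$.

Second, if $\lambda\ge0$ and $\lambda z_*\le1$, then

$$\mathrm P\Big[\sum_{i\in S}z_i\ge x\Big]\le\exp(-\lambda x+2\varkappa\lambda^2\sigma^2).\tag{3.1}$$

To see this, apply the comparison theorem to the smaller part of the partition, and use $e^v\le1+v+v^2$ for $|v|\le1$.

Third, let $\Phi$ be the standard normal distribution function. By Hu, Robinson and Wang [15, Theorem 1.1], there is an absolute constant $C_0$ such that, for $\sigma>0$ and $0\le x\le\sigma\sqrt\varkappa/(C_0z_*)$,

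$$\left|\ln\frac{\mathrm P\big[\sum_{i\in S}z_i\ge x\sigma\sqrt\varkappa\,\big]}{1-\Phi(x)}\right|\le\frac{C_0(1+x)^3z_*}{\sigma\sqrt\varkappa}.\tag{3.2}$$

We have replaced their normalized third absolute moment by its upper bound $z_*/\sigma$.

Put $\sigma_a^2=\nu_a(1-\nu_a)$. For regular $a$, apply (3.2) with $z_i=\nu_a-a_i$ and $x=\sqrt u/\sigma_a$. This gives

$$\ln H(a)\ge-\frac{u}{2\sigma_a^2}-C(\varepsilon u+\ln u).\tag{3.3}$$

**Lemma 3.1.** *If $a$ is regular and $0\le x\le2\ln(1/\omega)$, then*

$$\mathrm P[y_a\ge x]\le2e^{-x}H(a),\qquad\mathrm P[y_a\ge-x]\le e^{C(x+\varepsilon)}H(a).$$

**Proof.** Let $a$ have $m$ errors. Put $h(s)=\mathrm P[s_a=s]$, $G(s)=\mathrm P[s_a\le s]$ and $s_0=\lfloor l\nu_a-\varkappa\varepsilon\rfloor$, so that $H(a)=G(s_0)$. With $q=s/l$ and $q'=(m-s)/k$,

$$\frac{h(s+1)}{h(s)}=\frac{q'(1-q)}{(q+1/l)(1-q'+1/k)}.\tag{3.4}$$

Suppose that the height corresponding to $s$ lies in $[-u/2,u/2]$. Then $\varepsilon/2\le q'-q\le3\varepsilon/2$. Since $\nu_a$ lies between $q$ and $q'$, both belong to $[\alpha/2,1-\alpha/2]$. Hence

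$$2\varepsilon\le\ln\frac{q'(1-q)}{q(1-q')}=\int_q^{q'}\frac{dz}{z(1-z)}\le C\varepsilon.$$

The terms $1/l$ and $1/k$ change the logarithm of (3.4) by at most $C/\varkappa\le\varepsilon$. Therefore

$$e^{\varepsilon}\le h(s+1)/h(s)\le e^{C\varepsilon}.\tag{3.5}$$

The ratio (3.4) decreases in $s$ on the support. So $h(s-1)\le e^{-\varepsilon}h(s)$ for all $s\le s_0$, and the same holds for $G$. The event $y_a\ge x$ implies $s_a\le s_0-\lfloor x/\varepsilon\rfloor$. This gives the first inequality.

For the second, let $s_0\le s\le s_0+\lceil x/\varepsilon\rceil$ and $j=\lceil1/\varepsilon\rceil$. As $x\le2\ln u$, inequality (3.5) applies to all the indices $s-j+1,\dots,s$. Thus $G(s)\ge je^{-C\varepsilon j}h(s+1)$, and so $G(s+1)\le(1+C\varepsilon)G(s)$. Finally, $y_a\ge-x$ implies $s_a\le s_0+\lceil x/\varepsilon\rceil$. ∎

Now exchange a random training object with a random test object. The resulting changes of $s_a$ and $s_b$ have expected product

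$$\theta_{ab}(S)=\frac1{lk}\sum_{i\in S}\sum_{i'\notin S}(a_{i'}-a_i)(b_{i'}-b_i).$$

The next lemma shows that this quantity is rarely appreciably negative when both functions are close to being overfitted.

**Lemma 3.2.** *If $a,b$ are regular and $0\le K\le\ln(1/\omega)$, then*

$$\mathrm P\big[y_a\ge-2K,\ y_b\ge-2K,\ \theta_{ab}<-8\sqrt\omega\,\big]\le\sqrt\omega\,H(a)H(b).$$

**Proof.** Denote the event by $\mathcal E$. Let $\operatorname{cov}$, $\operatorname{cov}_S$ and $\operatorname{cov}_{\bar S}$ be the covariances of $a$ and $b$ over the full, training and test samples. Put $w=\sigma_a^{-2}+\sigma_b^{-2}$, so that $8\le w\le C$. By (3.3),

$$\ln\big(H(a)H(b)\big)\ge-uw/2-C(\varepsilon u+\ln u).\tag{3.6}$$

On $\mathcal E$ we have $\delta_a,\delta_b\ge\varepsilon(1-2K/u)>0$.

*Case 1: $\operatorname{cov}>-\sqrt\omega$.* We have

$$\theta_{ab}=\operatorname{cov}_S+\operatorname{cov}_{\bar S}+\delta_a\delta_b.$$

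Consider the means of $a_i$, $b_i$ and $a_ib_i$ over each of the two parts. Suppose that all six are within $\sqrt\omega$ of their full-sample values. Then both covariances exceed $-4\sqrt\omega$, and $\mathcal E$ cannot occur.

Hoeffding's inequality therefore gives $\mathrm P(\mathcal E)\le12e^{-2\varkappa\omega}\le12e^{-2u/\omega}$. Since $H(a)H(b)\ge e^{-Cu}$, the claim follows for small $\omega$.

*Case 2: $\operatorname{cov}\le-\sqrt\omega$.* Put

$$z_i=\frac{\nu_a-a_i}{\sigma_a^2}+\frac{\nu_b-b_i}{\sigma_b^2}.$$

Then $z_*\le w$, and

$$\sigma^2=w\Big(1+\frac{2\operatorname{cov}}{\sigma_a^2+\sigma_b^2}\Big)\le w(1-4\sqrt\omega).$$

On $\mathcal E$ we have $\sum_{i\in S}z_i\ge\varkappa\varepsilon w(1-2K/u)$.

If $\sigma^2\le w/8$, then (3.1) with $\lambda=2\varepsilon$ gives $\ln\mathrm P(\mathcal E)\le-uw+4Kw$.

If $\sigma^2>w/8$, apply (3.2) with $x=\sqrt u\,w(1-2K/u)/\sigma$. This is permitted because $x\le C\varepsilon\sqrt\varkappa$. It gives

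$$\ln\mathrm P(\mathcal E)\le-\frac{x^2}{2}+C\varepsilon u\le-\frac{uw}2(1+4\sqrt\omega)+C(K+\varepsilon u).$$

In both subcases, (3.6) and $K\le\ln u$ yield

$$\ln\frac{\mathrm P(\mathcal E)}{H(a)H(b)}\le-16u\sqrt\omega+C(\varepsilon u+\ln u).$$

Recall that $\varepsilon\le\omega$ and $u\sqrt\omega\ge\sqrt u\ge\omega^{-1/2}$. For small $\omega$, the right side is thus at most $-\omega^{-1/2}\le\ln\sqrt\omega$. ∎

## 4. COMPARISON WITH THE POISSON DISTRIBUTION

We re-randomize a small part of the partition. This preserves its distribution, and only the few functions near the threshold are likely to become overfitted. By Lemma 3.2, their fluctuations have almost nonnegative correlations. A Gaussian comparison therefore applies to these few functions, even though it is unavailable for the whole set.

The idea of deriving a mixed Poisson law from invariance under perturbation comes from work on particle systems and extremal processes [16–18]. In that work the relevant perturbations are independent, or become so in the limit. Here they remain dependent, and we obtain an inequality. Lemma 3.2 plays a role similar to Talagrand's positivity principle [19].

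The following lemma combines two standard devices: Lindeberg replacement (see [20]) and the Slepian–Kahane interpolation [7, 21].

For $p\in[0,1]^M$, put $F(p)=\mathrm E\psi_T(\zeta_1+\dots+\zeta_M)$, where the $\zeta_a$ are independent Bernoulli variables with means $p_a$. Fix a smooth nondecreasing function $g_0$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. For $0<\beta\le1$, put $g(y)=g_0(y/\beta)$. We apply $g$ to vectors coordinatewise, and write $x_-=\max(-x,0)$.

**Lemma 4.1.** *Let $Y_a=\bar y_a+\sum_{j=1}^nv_{aj}\xi_j$ for $a=1,\dots,M$. Here the $\xi_j$ are independent uniform signs, and $\bar y_a$, $v_{aj}$ are constants with $|v_{aj}|\le\varepsilon$. Put $\Sigma_{ab}=\sum_jv_{aj}v_{bj}$. Then*

$$\mathrm EF(g(Y))\le F(\mathrm Eg(Y))+C\beta^{-2}\sum_{a\ne b}(\Sigma_{ab})_-+CM^3\beta^{-3}n\varepsilon^3.$$

**Proof.** The function $F$ is multilinear. Its derivatives in distinct variables are averages of finite differences of $\psi_T$. Hence its first derivatives lie in $[0,1]$, its second in $[-1,0]$, and its third in $[-1,1]$.

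So the third-order derivatives of $f=F\circ g$ are at most $C\beta^{-3}$ in absolute value, and $-C\beta^{-2}\le\partial_a\partial_bf\le0$ for $a\ne b$.

Replace the $\xi_j$ one at a time by independent standard normal variables, and call the resulting vector $W$. The first two moments agree, so Taylor's formula gives

$$|\mathrm Ef(Y)-\mathrm Ef(W)|\le Cn\beta^{-3}(M\varepsilon)^3.$$

Let $W'$ be independent of $W$, with independent coordinates and the same marginal distributions. Put $W_\tau=\bar y+\sqrt\tau\,(W-\bar y)+\sqrt{1-\tau}\,(W'-\bar y)$. Gaussian integration by parts gives

$$\mathrm Ef(W)-\mathrm Ef(W')=\frac12\sum_{a\ne b}\Sigma_{ab}\int_0^1\mathrm E\,\partial_a\partial_bf(W_\tau)\,d\tau\le C\beta^{-2}\sum_{a\ne b}(\Sigma_{ab})_-.$$

By multilinearity, $\mathrm Ef(W')=F(\mathrm Eg(W))$. The same replacement in one coordinate gives $|\mathrm Eg(W_a)-\mathrm Eg(Y_a)|\le Cn\beta^{-3}\varepsilon^3$. Since $F$ is 1-Lipschitz in each variable, the lemma follows. ∎

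**Theorem 4.2.** *For each $\alpha\in(0,1/2)$ there are $C,c>0$ with the following property. For all $l,k,\varepsilon$, every integer $T\ge1$, and every set $A$ of vectors with error rates in $[\alpha,1-\alpha]$,*

$$\mathrm E\psi_T(N_A)\le\Psi_T(t(A))+C\omega^c.$$

**Proof.** The left side is at most 1, so we may assume that $\omega$ is small. Put $t=t(A)$ and

$$K=\gamma\ln(1/\omega),\qquad\beta=e^{-K},\qquad n=\lceil2K/\varepsilon^2\rceil.$$

The constant $\gamma\in(0,1)$ depends only on $\alpha$ and is chosen in Step 5. For small $\omega$, the number $K$ is large, $n\le\varkappa$, and

$$2K\le n\varepsilon^2\le2K+\varepsilon^2\le3K.$$

*Step 1. A random cube of partitions.* Choose $S$ uniformly. Draw $i_1,\dots,i_n$ from $S$ and, independently, $i_1',\dots,i_n'$ from its complement, both without replacement.

Let $\mathcal C$ record the set $S\setminus\{i_1,\dots,i_n\}$ and the sequence of unordered pairs $\{i_j,i_j'\}$. Adding one element of each pair to the recorded set gives $2^n$ partitions, which we call the *vertices* of $\mathcal C$. Given $\mathcal C$, the partition $S$ is a uniform vertex.

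Let $S'$ be another uniform vertex, independent of $S$ given $\mathcal C$. Then $(S',\mathcal C)$ has the same distribution as $(S,\mathcal C)$. It therefore suffices to bound $\mathrm E\psi_T(N_A(S'))$.

Put $d_{aj}=a_{i_j'}-a_{i_j}$, and let $\bar y_a$ be the mean height of $a$ over the vertices. Then

$$\bar y_a=y_a(S)-\frac\varepsilon2\sum_jd_{aj},\qquad y_a(S')=\bar y_a+\frac\varepsilon2\sum_jd_{aj}\xi_j.\tag{4.1}$$

Given $(S,\mathcal C)$, the $\xi_j$ are independent uniform signs. The usual exponential bound for sums of signs gives, for either choice of sign,

$$\mathrm P\big[\pm(y_a(S')-\bar y_a)\ge x\mid\mathcal C\big]\le e^{-2x^2/(3K)}\qquad(x\ge0).\tag{4.2}$$

The same holds with $S$ in place of $S'$. Define

$$B=\{a\in A:\ y_a(S)\ge-2K\},\qquad B_0=\{a\in B:\ \bar y_a\le-K/2\}.$$

*Step 2. Functions outside $B_0$ contribute little.* We claim that

$$\mathrm P[y_a(S')\ge0,\ a\notin B_0]\le7e^{-K/24}H(a).\tag{4.3}$$

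If $a\notin B_0$, then $y_a(S)-\bar y_a<-K/2$ or $|\bar y_a+K|>K/2$. By (4.2) and conditional independence, the first alternative contributes at most $e^{-K/6}H(a)$.

In the second alternative the event depends only on $(S',\mathcal C)$. Its probability thus equals

$$\mathrm P\big[y_a(S)\ge0,\ |\bar y_a+K|>K/2\big].$$

By Lemma 3.1, partitions with $y_a(S)>K/8$ contribute at most $2e^{-K/8}H(a)$. If $0\le y_a(S)\le K/8$, then

$$\mathrm E[\bar y_a\mid S]=y_a(S)-\frac{n\varepsilon^2}2\Big(1+\frac{y_a(S)}u\Big)$$

is within $K/4$ of $-K$.

For $\bar y_a$ to deviate from this value by more than $K/4$, one of the means $n^{-1}\sum_ja_{i_j}$ and $n^{-1}\sum_ja_{i_j'}$ must deviate by more than $K/(4n\varepsilon)$. By Hoeffding's inequality, this has conditional probability at most

$$4\exp\Big(-\frac{K^2}{8n\varepsilon^2}\Big)\le4e^{-K/24}.$$

Adding the three contributions proves (4.3). Since $\psi_T$ is 1-Lipschitz,

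$$\mathrm E\psi_T(N_A(S'))\le\mathrm E\psi_T(N_{B_0}(S'))+7te^{-K/24}.\tag{4.4}$$

*Step 3. The set $B$ is small and has almost nonnegative covariances.* By Lemma 3.1, $\mathrm E|B|\le te^{C_1K}$, where $C_1$ depends only on $\alpha$. Put $M_0=e^{(C_1+1)K}$.

Let $\mathcal G$ be the event that $|B|\le M_0$ and $\theta_{ab}(S)\ge-8\sqrt\omega$ for all distinct $a,b\in B$. This event depends only on $S$. Markov's inequality and Lemma 3.2 give

$$1-\mathrm P(\mathcal G)\le te^{-K}+t^2\sqrt\omega.\tag{4.5}$$

The conditional covariances in (4.1) are $\Sigma_{ab}=\frac{\varepsilon^2}4\sum_jd_{aj}d_{bj}$. Given $S$, each term $d_{aj}d_{bj}$ lies in $[-1,1]$ and has mean $\theta_{ab}(S)$.

The joint law of two different pairs $(i_j,i_j')$ is within $1/l+1/k=1/\varkappa$ of the product law in total variation. Hence the conditional variance of $\sum_jd_{aj}d_{bj}$ is at most $n+2n^2/\varkappa\le3n$. On $\mathcal G$, for distinct $a,b\in B$, we obtain

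$$\mathrm E[(\Sigma_{ab})_-\mid S]\le\frac{\varepsilon^2}4\big(8n\sqrt\omega+\sqrt{3n}\big)\le7K\sqrt\omega.\tag{4.6}$$

*Step 4. Comparison on the cube.* For $a\in A$ put $p_a=\mathrm E[g(y_a(S'))\mid\mathcal C]$, and let $Z=\sum_{a\in A}p_a$. The function $F$ is nondecreasing, and $g(y)=1$ for $y\ge0$. Therefore

$$\psi_T(N_{B_0}(S'))\le F\big((g(y_a(S')))_{a\in B_0}\big).$$

On $\mathcal G$, apply Lemma 4.1 conditionally on $(S,\mathcal C)$, and then use (4.6) and $B_0\subset B$. Off $\mathcal G$, use $\psi_T\le1$ and (4.5). Since $n\varepsilon^3\le3K\omega$, this gives

$$\mathrm E\psi_T(N_{B_0}(S'))\le\mathrm EF\big((p_a)_{a\in B_0}\big)+CKM_0^3\beta^{-3}\sqrt\omega+te^{-K}+t^2\sqrt\omega.\tag{4.7}$$

For $a\in B_0$, the inequality $g(y_a(S'))>0$ forces $y_a(S')-\bar y_a\ge K/4$. By (4.2), $p_a\le e^{-K/24}\le1/2$.

A Bernoulli variable with mean $p_a$ is stochastically dominated by a Poisson variable with mean $-\ln(1-p_a)$. For $a\in B_0$, this mean is at most $(1+2e^{-K/24})p_a$. Hence

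$$F\big((p_a)_{a\in B_0}\big)\le\Psi_T\big((1+2e^{-K/24})Z\big).$$

By Lemma 3.1,

$$\mathrm EZ\le\sum_{a\in A}\mathrm P[y_a\ge-\beta]\le e^{C(\beta+\varepsilon)}t.$$

As $\Psi_T$ is nondecreasing, concave and 1-Lipschitz, Jensen's inequality yields

$$\mathrm EF\big((p_a)_{a\in B_0}\big)\le\Psi_T(t)+Ct\,(e^{-K/24}+\varepsilon).\tag{4.8}$$

*Step 5. Choice of $\gamma$.* Take $\gamma=1/(12C_1+28)$. Then

$$KM_0^3\beta^{-3}\le e^{(3C_1+7)K}=\omega^{-1/4}.$$

With $c_1=\gamma/24$, inequalities (4.4), (4.7) and (4.8) give

$$\mathrm E\psi_T(N_A)\le\Psi_T(t)+C(1+t)^2\omega^{c_1}.$$

If $t\le\omega^{-c_1/4}$, the remainder is at most $C\omega^{c_1/2}$. Otherwise, Jensen's inequality and (1.4) give the remainder $\omega^{c_1/8}$ directly. So the theorem holds with $c=c_1/8$. ∎

## 5. BOUNDS FOR LEARNING ALGORITHMS AND RULES

**Theorem 5.1.** *Consider any sample, any binary loss, and any algorithm of width $T$.*

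(a) *If $D_m=0$ whenever $m\notin[\alpha L,(1-\alpha)L]$, then*

$$Q_\varepsilon\le\Psi_T\Big(\sum_mD_mH_m\Big)+C\omega^c,$$

*where $C,c>0$ depend only on $\alpha$.*

(b) *Without any restriction on the profile,*

$$Q_\varepsilon\le\Psi_T(\Delta\Gamma)+C\omega^c,$$

*where $C,c>0$ are absolute constants.*

**Proof.** Part (a) follows from (1.3) and Theorem 4.2.

For (b), assume that $\omega$ is small and take $\alpha=1/32$. If $a$ is not regular, then $\sigma_a^2\le1/32$, and (3.1) with $\lambda=8\varepsilon$ gives $H(a)\le e^{-4u}$. On the other hand, (3.3) for the layer $\lfloor L/2\rfloor$ gives $\Gamma\ge e^{-3u}$. Hence $H(a)\le\omega\Gamma$ for every such $a$.

Apply Theorem 4.2 to the regular part of the local set, and add the probabilities of the remaining vectors. We obtain

$$Q_\varepsilon\le\Psi_T(\Delta\Gamma)+C\omega^c+\omega\Delta\Gamma.$$

This suffices if $\Delta\Gamma\le\omega^{-1/2}$. Otherwise, (1.3) and (1.4) give $Q_\varepsilon\le\psi_T(\Delta\Gamma)\le\Psi_T(\Delta\Gamma)+\omega^{1/4}$. ∎

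By Theorem 2.1, the main term in (a) cannot be replaced by a smaller nondecreasing function of the profile. The same is true in (b) for $T\le\Delta\le\binom L{m^*}$, where $m^*$ is a layer with $H_{m^*}=\Gamma$. For ordinary algorithms, no restriction on $\Delta$ is needed.

**Corollary 5.2.** *Let $Q^*(D)$ be the largest value of $Q_\varepsilon$ over all problems with binary loss and all ordinary algorithms with $\Delta\le D$. For every integer $D\ge1$,*

$$1-e^{-D\Gamma}\le Q^*(D)\le1-e^{-D\Gamma}+C\omega^c,$$

*with absolute constants $C,c>0$. The lower bound is achieved by empirical risk minimization.*

**Proof.** The upper bound is Theorem 5.1(b) with $T=1$. The lower bound is trivial if $\Gamma=0$, so let $\Gamma>0$.

If $D\le\binom L{m^*}$, apply Theorem 2.1 to the layer $m^*$. Otherwise, minimize the empirical risk over this whole layer. Some member of the layer is overfitted on every partition, so $Q_\varepsilon=1$. ∎

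**Corollary 5.3.** *Every ordinary algorithm with binary loss satisfies*

$$\Delta\Gamma\ge\ln\frac1{1-Q_\varepsilon+C\omega^c}.$$

*For fixed $\eta\in(0,1)$ and $\omega\to0$, the least local shatter coefficient of an ordinary algorithm with $Q_\varepsilon\ge\eta$ is*

$$(1+o(1))\,\frac1\Gamma\ln\frac1{1-\eta}.$$

**Proof.** The first inequality restates Theorem 5.1(b) for $T=1$. For the matching example, take $D=\lceil\Gamma^{-1}\ln\frac1{1-\eta}\rceil$ in Corollary 5.2. The rounding is negligible, because (3.1) with $\lambda=\varepsilon$ gives $\Gamma\le e^{-u/2}\to0$. ∎

**Remark 5.1.** An algorithm that overfits on every partition must have $\Delta\Gamma\ge c\ln(1/\omega)-\ln C$. Bound (1.2) gives only $\Delta\Gamma\ge1$.

**Remark 5.2.** The proof of Theorem 5.1 bounds $\mathrm E\psi_T(N_A)$ for an arbitrary set $A$. With $T=1$, it therefore applies equally to the uniform convergence functional $\mathrm P[\max_{a\in A}\delta_a\ge\varepsilon]$, with $\Delta=|A|$.

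## 6. INTERPRETATION AND CONCLUSIONS

**The degree of overestimation.** The ratio $\Delta\Gamma/Q_\varepsilon$ is the product $r_2r_3$ of two factors studied in [2], computed over all partitions. By Corollary 5.3, its least limiting value as $\omega\to0$ and $Q_\varepsilon\to\eta$ is $\eta^{-1}\ln\frac1{1-\eta}$.

| $\eta$ | 0.01 | 0.05 | 0.1 | 0.5 | 0.95 |
|---|---|---|---|---|---|
| Least limiting value of $r_2r_3$ | 1.005 | 1.026 | 1.054 | 1.386 | 3.153 |

In the limit, this factor can be removed from the bound for every algorithm, and nothing more can be removed on the basis of $\Delta$ alone. At $\eta=0.05$ it amounts to 2.6%, whereas the values of $r_2$ measured in [2] range from 280 to 9000.

**Both terms of $\omega$ are needed.** First, let $l=k$ and $1-1/l<\varepsilon<1$. A vector is then overfitted only if it is the indicator of the test sample. Empirical risk minimization over any $D$ vectors of the layer $m=l$ has $\Delta=D$ and $Q_\varepsilon=D\Gamma$. So (1.2) is exact, although $\varkappa\varepsilon^2\to\infty$.

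Second, let $l=k\to\infty$ with $\varkappa\varepsilon^2$ bounded, so that $\varepsilon\to0$. By (3.2), $\Gamma$ stays away from zero. An algorithm that always returns one vector of the layer $m^*$ has $Q_\varepsilon=\Gamma$. This exceeds $1-e^{-\Gamma}$ by an amount bounded away from zero.

**Conclusions and open questions:**

– For moderate deviations, the best bound in terms of the local shatter coefficient is $1-e^{-\Delta\Gamma}$, up to a vanishing remainder. For error rates bounded away from 0 and 1, the best bound in terms of the profile is $1-\exp(-\sum_mD_mH_m)$, in the same sense.

– The exponent $c$ is small and has not been optimized. The upper bounds identify the limiting answer and are not intended for numerical use on short samples.

– For fixed $\varepsilon$ and $l,k\to\infty$, we determine $Q^*(D)$ only to within $C\varepsilon^c$. Whether the Poisson value is exact in that limit remains open. So does the question of whether Theorem 5.1(a) needs the restriction on error rates.
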